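\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Eu}{\overline{E}}
\newcommand{\El}{\underline{E}}

\begin{document}

\title{Divide-and-conquer Dual Dynamic Programming and the dimension-free complexity of the best sequencing protocol}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For strongly convex problems with $T$ stages, the published dimension-free complexity bounds for Dual Dynamic Programming contain the inverse accuracy to the power $2^{T-1}-1$. We determine how far this exponent can be lowered by changing only the order in which the usual subproblems are solved and the usual cuts are added. The best achievable exponent is
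\[
2^{(1+o(1))\sqrt{2\log_2 T}},
\]
which grows more slowly than every power of $T$ and faster than every power of $\log T$. The upper bound is attained by a divide-and-conquer order. It applies to stochastic problems, is linear in the size of the scenario tree, and certifies a whole policy. For $120$ stages, its exponent is $17$ instead of $2^{119}-1$. The lower bound holds for every deterministic, possibly adaptive, sequencing protocol, already on problems without uncertainty.
\end{abstract}

\noindent{\bf Keywords:} nested Benders decomposition, SDDP, sequencing protocols, strong convexity, lower complexity bounds.

\medskip
\noindent{\bf AMS subject classifications:} 90C15, 90C39, 90C60.

\section{Introduction}

In this paper, we study how the complexity of Dual Dynamic Programming (DDP) depends on the order of its operations. Nested Benders decomposition \cite{birge} and its sampled version SDDP \cite{pereira} send decisions to the next stage and cuts to the previous stage. The rule that selects the next operation is called a \emph{sequencing protocol}. The usual rule, due to Wittrock \cite{wittrock}, alternates complete forward and backward passes. Other rules have been compared with it numerically \cite{gassmann,morton,wolf}, but we know of no worst-case analysis of the choice of a protocol. We give one for strongly convex problems of arbitrary dimension.

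For general convex problems, the complexity bounds of \cite{lan,zhangsun,leclere} are exponential in the state dimension, and \cite{zhangsun} gives lower bounds of the same type. Barros, Guigues, Liang, and Monteiro \cite{fddp} showed that strong convexity removes the dimension. Let $\mu$ be the strong convexity constant of the stage costs, $M$ their Lipschitz constant in the incoming state, $\bar\varepsilon$ the accuracy, and
\[
\kappa:=\max\Big\{1,\frac{M^2}{\mu\bar\varepsilon}\Big\}.
\]
For deterministic problems, the number of DDP iterations is bounded in \cite{fddp} by
\begin{equation}\label{eq:old}
P=(40\,T\kappa)^{2^{T-1}-1},
\end{equation}
up to a logarithmic factor. Barros and Guigues \cite{bsddp}, whose paper is our starting point, treat stochastic problems by postponing each cut until its scenario is sampled again. Their method, BSDDP, finds an $\bar\varepsilon$-optimal first-stage decision within $\sum_{i=1}^R p^{-i}$ iterations in expectation. Here $p$ is the smallest scenario probability and $R$ is, up to a logarithmic factor, $P$ times the number of scenarios.

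We introduce a protocol called \emph{Divide-and-Conquer DDP (DCDDP)}. On a scenario tree with $S$ nodes, it returns a policy whose expected cost is within $\bar\varepsilon$ of the DDP lower bound after solving at most
\begin{equation}\label{eq:up}
S\,\big(800\,\Eu^2\kappa\big)^{\Eu}
\end{equation}
stage subproblems (Theorem \ref{thm:up}). Conversely, for large $\kappa$, every deterministic protocol needs in the worst case
\begin{equation}\label{eq:low}
c_T\big(\kappa/\log^2\kappa\big)^{\El}
\end{equation}
cuts to bring its lower bound within $\bar\varepsilon$ of the optimal value, where $c_T>0$ depends only on $T$ (Theorem \ref{thm:low}). The exponents are given by
\begin{align}
\Eu&:=\min\{e: T_e\ge T\}, & T_0&=1, & T_e&=T_{e-1}+T_{\lfloor (e-1)/2\rfloor},\label{eq:Te}\\
\El&:=\max\{e: \Lambda_e\le T-1\}, & \Lambda_1&=1, & \Lambda_e&=1+(e-1)\Lambda_{\lceil e/2\rceil}.\label{eq:Le}
\end{align}
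By Lemma \ref{lem:growth} in the Appendix, they satisfy
\begin{equation}\label{eq:growth}
\El\ge 2^{h-1},\qquad \Eu\le h\,2^h,\qquad h=\sqrt{2\log_2T}+O(1).
\end{equation}
Some values are listed below.
\begin{center}
\begin{tabular}{lccccccc}
\toprule
number of stages $T$ & 2 & 3 & 6 & 12 & 24 & 60 & 120\\
\midrule
exponent in \eqref{eq:old} & 1 & 3 & 31 & 2047 & $2^{23}-1$ & $2^{59}-1$ & $2^{119}-1$\\
exponent $\Eu$ of DCDDP & 1 & 2 & 4 & 6 & 9 & 13 & 17\\
lower bound $\El$ & 1 & 2 & 3 & 4 & 5 & 8 & 8\\
\bottomrule
\end{tabular}
\end{center}
These results have two main consequences:
\begin{itemize}
\item[(i)] a change of order alone turns the doubly exponential dependence of \eqref{eq:old} on $T$ into a subexponential one, with work linear in the size of the tree;
\item[(ii)] no deterministic order gives a dimension-free bound $C(T)\kappa^{c}$ in which $c$ is constant, or even polylogarithmic in $T$.
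\end{itemize}
Bound \eqref{eq:up} assumes a slightly stronger form of strong convexity than \cite{fddp,bsddp}, see Section \ref{sec:pb}. After the quadratic perturbation used in \cite{fddp}, it gives exponent $2\Eu$ in $1/\bar\varepsilon$ without any strong convexity, and hence for all the problems of \cite{bsddp} (Corollary \ref{cor:convex}).

DCDDP splits the horizon into a head and a tail and treats them as the two stages of a Benders decomposition. About $1/\delta$ rounds give accuracy $\delta$, as in the analysis of cutting planes with a strongly convex term in \cite{teo}. In each round, it is enough to solve the tail to accuracy $\delta$ and the head to accuracy $\delta^2$. Exponents therefore combine as
\[
e=1+\max\{2e_{\rm head},\,e_{\rm tail}\}.
\]
Tails of length one give $2^{T-1}-1$, heads of length one give $T-1$, and the best split gives \eqref{eq:Te}, a recursion of the type arising in Mahler's partition problem \cite{mahler}. The lower bound uses a resisting oracle \cite{ny} and strongly convex interpolation (see \cite{thg}). Its new ingredient is a system of particles, moved by the cuts, from which the states and the cuts are built.

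Section \ref{sec:pb} gives the assumptions. Section \ref{sec:alg} defines protocols and DCDDP, and Section \ref{sec:up} analyzes DCDDP. The lower bound is proved in Section \ref{sec:low}. All norms are Euclidean, $\one$ denotes an indicator, and $[a,b]$ is a set of integers when $a$ and $b$ are stages.

\section{Problem formulation}\label{sec:pb}

\subsection{A functional class}

\begin{definition}\label{def:class}
For $M,\mu>0$, a function $G:\R^m\times\R^n\to\R$ belongs to $\mathcal G(M,\mu)$ if
\begin{itemize}
\item[i)] $(y,x)\mapsto G(y,x)-\frac\mu2\|y\|^2$ is convex;
\item[ii)] $G(y,\cdot)$ is $M$-Lipschitz continuous for every $y$.
\end{itemize}
\end{definition}

In \cite{bsddp}, $G$ is convex and $G(\cdot,x)$ is $\mu$-strongly convex for each fixed $x$. Condition i) implies this, so the hard instances of Section \ref{sec:low} also belong to the class of \cite{bsddp}.

\subsection{Dynamic Programming equations}

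Let $T\ge2$ and let $x_0$ be a fixed initial state. For $t=1,\ldots,T$, we assume:
\begin{itemize}
\item[(A1)] $X_t\subset\R^{n_t}$ is nonempty, convex, and compact;
\item[(A2)] $\xi_t$ has finite support $\Xi_t$, the $\xi_t$ are independent, and $\xi_1$ is deterministic;
\item[(A3)] $F_t(\cdot,\cdot\,;\xi)\in\mathcal G(M,\mu)$ for all $\xi\in\Xi_t$.
\end{itemize}
We minimize $\E[\sum_{t=1}^TF_t(x_t,x_{t-1};\xi_t)]$ over nonanticipative decisions $x_t\in X_t$. The optimal value is $\Q_0^*=\Q_0(x_0)$, where $\Q_T\equiv0$ and
\[
\Q_{t-1}(x)=\E\Big[\min_{y\in X_t}F_t(y,x;\xi_t)+\Q_t(y)\Big].
\]

A node $w$ of stage $t$ is a realization of $(\xi_1,\ldots,\xi_t)$. We write $w^-$ for its parent and $F_w$ for its cost function. The root has stage $0$ and carries $x_0$, and $S$ is the number of other nodes. The conditional probability of $w$ given an ancestor $v$ is $p_{w|v}$.

\section{DCDDP for $T$-stage strongly convex problems}\label{sec:alg}

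A DDP method keeps models $\Gamma_t$ of the functions $\Q_t$, with $\Gamma_T\equiv0$. The current models define
\begin{equation}\label{eq:V}
\V_{t-1}(x):=\E\Big[\min_{y\in X_t}F_t(y,x;\xi_t)+\Gamma_t(y)\Big],
\end{equation}
and $\V_0:=\V_0(x_0)$ is the current lower bound. A \emph{stage subproblem} is the minimization in \eqref{eq:V} for one $x$ and one realization of $\xi_t$. We assume that, for $1\le t<T$, the initial models satisfy
\begin{equation}\label{eq:inv}
\Gamma_t\text{ is convex and $M$-Lipschitz continuous},\qquad \Gamma_t\le\V_t\ \text{ on }X_t.
\end{equation}
One backward pass at arbitrary points produces such models.

\begin{definition}\label{def:protocol}
Each node $v$ holds at most one decision $x_v$. Initially only the root holds one. A \emph{sequencing protocol} repeatedly selects one of the following operations, using the initial models and the results of all previous operations.
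\begin{itemize}
\item {\sc Forward}$(w)$, when $w$ has stage $t\ge1$ and $w^-$ holds a decision: store at $w$ the minimizer of $F_w(\cdot,x_{w^-})+\Gamma_t$ over $X_t$, and erase the decisions below $w$.
\item {\sc Evaluate}$(v)$, when $v$ has stage $t\in[1,T-1]$ and holds a decision: solve the subproblems of its children to obtain $\ell_v:=\V_t(x_v)+\langle g,\cdot-x_v\rangle$, where the solver returns some $g\in\partial\V_t(x_v)$.
\item {\sc Cut}$(v)$, when $\ell_v$ has been computed for the current $x_v$ and $\V_t$: replace $\Gamma_t$ by $\max\{\Gamma_t,\ell_v\}$, and erase the decisions at $v$ and below $v$.
\end{itemize}
\end{definition}

SDDP is a protocol. So is BSDDP on deterministic problems, where it generates the same cuts as DDP.

We now state DCDDP. In this section and the next, we write $E:=\Eu$ and $\omega:=M^2/\mu$.

\medskip
\noindent\rule[0.5ex]{\columnwidth}{1pt}
\par\noindent\textbf{Divide-and-Conquer Dual Dynamic Programming (DCDDP).}\\
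\noindent\rule[0.5ex]{\columnwidth}{1pt}

\noindent\textbf{Input.} An accuracy $\bar\varepsilon>0$ and models satisfying \eqref{eq:inv}.

\smallskip
\noindent Call {\sc Solve}$(\text{root},T,E,800E^2\kappa)$ and output the stored decisions.

\medskip
\noindent\textbf{Procedure} {\sc Solve}$(v,j,e,\lambda)$, where $v$ has stage $s$ and $1\le j-s\le T_e$.

\smallskip
\noindent\textbf{Step 0. Splitting.} If $j=s+1$, apply {\sc Forward} to every child of $v$ and return. Otherwise set
\[
e':=\lfloor (e-1)/2\rfloor,\qquad m:=\min\{s+T_{e'},\,j-1\},\qquad \delta:=400E\omega/\lambda,
\]
and let $\mathcal N$ be the set of descendants of $v$ of stage $m$.

\smallskip
\noindent\textbf{Step 1. Head.} Call {\sc Solve}$(v,m,e',\lambda^2)$.

\smallskip
\noindent\textbf{Step 2. Tails.} For each $w\in\mathcal N$, call {\sc Solve}$(w,j,e-1,\lambda)$.

\smallskip
\noindent\textbf{Step 3. Test and cuts.} Apply {\sc Evaluate} to each $w\in\mathcal N$ and compute
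\[
r:=\sum_{w\in\mathcal N}p_{w|v}\,(\V_m-\Gamma_m)(x_w).
\]
If $r\le\delta$, return. Otherwise apply {\sc Cut} to each $w\in\mathcal N$ and go to Step 1.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

An execution of Steps 1--3 is called a \emph{round}. We record three facts.
\begin{itemize}
\item The recursive calls are admissible. If $j-s\ge2$, then $e\ge1$, and \eqref{eq:Te} gives $1\le m-s\le T_{e'}$ and $1\le j-m\le T_{e-1}$.
\item A call changes only the models $\Gamma_{s+1},\ldots,\Gamma_{j-1}$ and the decisions below $v$. When it returns, all descendants of $v$ up to stage $j$ hold a decision.
\item Every call has $e\le E$ and $\lambda\ge400E^2$. Writing $\delta(\lambda):=400E\omega/\lambda$ and $\delta=\delta(\lambda)$, we get
\begin{equation}\label{eq:tol}
E\delta\le\omega,\qquad 2e'\,\delta(\lambda^2)\le\frac{\delta^2}{400\,\omega}\le\delta.
\end{equation}
\end{itemize}

\section{Complexity analysis of DCDDP}\label{sec:up}

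For a node $v$ of stage $s$ and for $j>s$, let $B(v,j)$ be the set of descendants of $v$ of stages $s+1,\ldots,j$. The cost of feasible decisions $y=(y_w)_{w\in B(v,j)}$ on this block is
\[
J_{v,j}(y):=\sum_{w\in B(v,j)}p_{w|v}F_w(y_w,y_{w^-})+\sum_{w\in B(v,j)\text{ of stage }j}p_{w|v}\Gamma_j(y_w),\qquad y_v:=x_v.
\]
Our first lemma shows that the models bound every block from below.

\begin{lemma}\label{lem:valid}
Every protocol preserves \eqref{eq:inv}, and the functions $\Gamma_t$ and $\V_t$ never decrease. Moreover, $\V_s(x_v)\le\min J_{v,j}$ at all times. In particular, $\V_0\le\Q_0^*$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:value}, a cut added to $\Gamma_t$ is $M$-Lipschitz continuous and lies below $\V_t$. Adding it can only increase $\Gamma_t$ and $\V_{t-1}$. This proves the first sentence. For a node $u$ of stage $t-1$, definition \eqref{eq:V} gives
\[
\V_{t-1}(y_u)\le\sum_{w:\,w^-=u}p_{w|u}\big[F_w(y_w,y_u)+\Gamma_t(y_w)\big].
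\]
Chaining these inequalities with $\Gamma_t\le\V_t$ for $s<t<j$ gives $\V_s(x_v)\le J_{v,j}(y)$.
\end{proof}

Next we bound the gap left by a call. We denote the stored decisions by $x$.

\begin{lemma}\label{lem:acc}
When {\sc Solve}$(v,j,e,\lambda)$ returns, $J_{v,j}(x)\le\V_s(x_v)+2e\,\delta(\lambda)$. If $j>s+1$, then whenever $r$ is computed in Step 3,
\begin{align}
J_{v,m}(x)&\le\V_s(x_v)+\delta^2/(400\,\omega),\label{eq:head}\\
J_{v,j}(x)&\le\V_s(x_v)+r+(2e-1)\delta.\label{eq:whole}
\end{align}
\end{lemma}

\begin{proof}
We use induction on $j-s$. If $j=s+1$, then $J_{v,j}(x)=\V_s(x_v)$. Otherwise, the induction hypothesis and \eqref{eq:tol} give \eqref{eq:head} after Step 1, and Step 2 changes neither side of it.

When the call for $w\in\mathcal N$ returns, $J_{w,j}(x)\le\V_m(x_w)+2(e-1)\delta$. The remaining calls of Step 2 leave the left-hand side unchanged and can only increase the right-hand side. Since
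\[
J_{v,j}(x)=J_{v,m}(x)+\sum_{w\in\mathcal N}p_{w|v}\big[J_{w,j}(x)-\Gamma_m(x_w)\big],
\]
we obtain \eqref{eq:whole}. The first claim follows because the call returns with $r\le\delta$.
\end{proof}

Fix a call with $j>s+1$. Let $r_k$ be the value of $r$ in round $k$, and let $W_k:=\min J_{v,m}$, computed with the model $\Gamma_m$ in force at the start of that round. The next lemma shows that accuracy of order $\delta^2$ in the head is enough for the cuts to raise $W_k$.

\begin{lemma}\label{lem:rise}
If $r_k>\delta$, then for every real $\theta$ with $0\le\theta\le1$,
\begin{equation}\label{eq:rise}
W_{k+1}-W_k\ge\theta\,(r_k-\delta/2)-2\omega\theta^2.
\end{equation}
In particular, $W_{k+1}-W_k\ge\varrho^2/(32\omega)$ whenever $0\le\varrho\le\min\{r_k,8\omega\}$.
\end{lemma}

\begin{proof}
Let $J$ and $\Gamma$ denote $J_{v,m}$ and $\Gamma_m$ before the cuts of round $k$, and let $J^+$ and $\Gamma^+$ denote them afterwards. Let $y$ and $y^+$ minimize $J$ and $J^+$. Put $|z|^2:=\sum_{w\in\mathcal N}p_{w|v}\|z_w\|^2$. By Definition \ref{def:class}-i), $J-\frac\mu2|\cdot|^2$ is convex, so
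\begin{equation}\label{eq:qg}
J(z)\ge W_k+\frac\mu2|z-y|^2\qquad\text{for all feasible }z.
\end{equation}
By \eqref{eq:head} and Lemma \ref{lem:valid}, $J(x)\le W_k+\delta^2/(400\omega)$. Hence $|x-y|\le\delta/(4M)$.

Set $d:=|y^+-y|$ and $D:=\sum_{w\in\mathcal N}p_{w|v}(\Gamma^+-\Gamma)(y_w^+)\ge0$. The function $\Gamma^+-\Gamma$ is $2M$-Lipschitz continuous and $\Gamma^+(x_w)\ge\V_m(x_w)$. By the Cauchy--Schwarz inequality,
\[
D\ge r_k-2M|y^+-x|\ge r_k-\delta/2-2Md.
\]
Using \eqref{eq:qg} and $D\ge\theta D$, we get
\[
W_{k+1}=J(y^+)+D\ge W_k+\frac\mu2d^2-2\theta Md+\theta\,(r_k-\delta/2).
\]
Minimizing over $d$ gives \eqref{eq:rise}. For the last claim, take $\theta=\varrho/(8\omega)$ and use $r_k-\delta/2\ge\varrho/2$.
\end{proof}

We can now bound the number of rounds, whatever the quality of the models at the start of the call.

\begin{lemma}\label{lem:rounds}
A call {\sc Solve}$(v,j,e,\lambda)$ performs at most $\lambda/2$ rounds.
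\end{lemma}

\begin{proof}
The number $W^*:=\min J_{v,j}$ does not change during the call. Put $\Delta_k:=W^*-W_k$, a nonincreasing sequence. Lemma \ref{lem:valid}, applied to the tails, and the inequality $\Gamma_m\le\V_m$ show that $\Delta_k\ge0$. From \eqref{eq:whole} and $\V_s(x_v)\le W_k$ we obtain
\begin{equation}\label{eq:Dr}
\Delta_k\le r_k+2E\delta.
\end{equation}
If there is a second round, then \eqref{eq:rise} with $\theta=1$, \eqref{eq:Dr}, and \eqref{eq:tol} give $\Delta_2\le2E\delta+\delta/2+2\omega\le5\omega$.

Consider the rounds $k\ge2$ with $r_k>\delta$. If $\Delta_k>4E\delta$, then $r_k\ge\Delta_k/2$. Lemma \ref{lem:rise} with $\varrho=\Delta_k/2$ gives $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(128\omega)$, so $1/\Delta_k$ increases by at least $1/(128\omega)$. There are therefore at most $1+32\omega/(E\delta)$ such rounds.

If $\Delta_k\le4E\delta$, the choice $\varrho=\delta$ gives $\Delta_{k+1}\le\Delta_k-\delta^2/(32\omega)$. There are at most $128E\omega/\delta$ such rounds.

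Including the first and the last round, the total is at most $3+160E\omega/\delta=3+0.4\lambda\le\lambda/2$.
\end{proof}

\begin{theorem}[Complexity of DCDDP]\label{thm:up}
Under {\rm(A1)--(A3)}, DCDDP stops after solving at most
\[
S\,\big(800\,\Eu^2\kappa\big)^{\Eu}
\]
stage subproblems. Its output is a feasible policy with expected cost at most $\V_0+\bar\varepsilon\le\Q_0^*+\bar\varepsilon$.
\end{theorem}

\begin{proof}
We show by induction on $j-s$ that {\sc Solve}$(v,j,e,\lambda)$ solves at most $|B(v,j)|\,\lambda^e$ subproblems. This is clear if $j=s+1$. Otherwise, $B(v,j)$ is the disjoint union of $B(v,m)$ and the blocks $B(w,j)$, $w\in\mathcal N$. Since $2e'\le e-1$, one round solves at most
\[
|B(v,m)|\,\lambda^{2e'}+\sum_{w\in\mathcal N}|B(w,j)|\,\lambda^{e-1}+|B(v,j)|\le2\,|B(v,j)|\,\lambda^{e-1}
\]
subproblems. Lemma \ref{lem:rounds} completes the induction.

For the initial call, $J_{\text{root},T}(x)$ is the expected cost of the stored policy. By Lemma \ref{lem:acc}, it exceeds $\V_0$ by at most $2E\,\delta(800E^2\kappa)=\omega/\kappa\le\bar\varepsilon$.
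\end{proof}

\begin{corollary}[Convex problems]\label{cor:convex}
In {\rm(A3)}, assume only that $F_t(\cdot,\cdot\,;\xi)$ is convex and $M$-Lipschitz continuous in its second argument. Let $D>0$ satisfy $D^2\ge\sum_t\operatorname{diam}(X_t)^2$. Fix points $\bar x_t\in X_t$ and add $\frac{\bar\varepsilon}{2D^2}\|x_t-\bar x_t\|^2$ to $F_t$. Then DCDDP with accuracy $\bar\varepsilon/2$ finds an $\bar\varepsilon$-optimal policy for the original problem after solving at most
\[
S\,\Big(800\,\Eu^2\max\big\{1,\,2M^2D^2/\bar\varepsilon^2\big\}\Big)^{\Eu}
\]
stage subproblems.
\end{corollary}

\begin{proof}
The new costs belong to $\mathcal G(M,\bar\varepsilon/D^2)$, and the cost of every policy increases by an amount between $0$ and $\bar\varepsilon/2$. Apply Theorem \ref{thm:up}.
\end{proof}

\begin{remark}
Suppose that $|\Xi_t|\ge2$ for $t\ge2$ and that $\log\kappa\le T^{1-c}$ for a fixed $c>0$. By \eqref{eq:growth}, the bound of Theorem \ref{thm:up} is then $S^{1+o(1)}$ as $T\to\infty$.
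\end{remark}

\section{A lower complexity bound for all sequencing protocols}\label{sec:low}

In this section the problem is deterministic, so there is one node per stage. We fix a deterministic protocol, a number $K\ge1$ of cuts, and an integer $e\ge1$ with $\Lambda_e\le T-1$. \emph{Time} $k$ is the period during which exactly $k$ cuts have been added. \emph{Step} $k$ leads from time $k$ to time $k+1$ by adding a cut to $\Gamma_{i_k}$, where $i_k\in[1,T-1]$. If the protocol adds fewer than $K$ cuts, we complete the sequence $(i_k)$ arbitrarily, which can only increase $\V_0$.

By the erasure rules of Definition \ref{def:protocol}, every decision held at time $k$ belongs to the trajectory $x_1^k,\ldots,x_T^k$ of a complete forward pass with the current models. We can therefore answer all operations at time $k$ by specifying
\begin{itemize}
\item this trajectory and its stage costs $f_t^k$;
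\item a linearization $\ell_t^k$ of $\V_t$ at each $x_t^k$.
\end{itemize}
We define these data as functions of $i_0,\ldots,i_{k-1}$, and then construct one problem that agrees with all of them.

The idea is to represent the gap by a particle which the cuts must carry to stage $0$. At $e$ stages, called barriers, the particle is usually thrown back, and this changes the states. Strong convexity requires each change of state to be paid for. The payment comes from lighter particles, trapped between consecutive barriers by the same mechanism.

\subsection{Intervals and particles}

We define a family $\mathcal I$ of intervals $I=[a,b]$. Each has an order $e_I$, length $b-a+1=\Lambda_{e_I}$, and a parameter $\psi_I$. The first member is $I_0=[1,\Lambda_e]$, with order $e$ and parameter $(4K)^{-1/e}$.

An interval of order $1$ consists of one stage, which is its only \emph{barrier}. If $e_I\ge2$, the barriers of $I$ are the $e_I$ stages
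\[
a+i\,\Lambda_{\lceil e_I/2\rceil},\qquad i=0,\ldots,e_I-1.
\]
For consecutive barriers $c<c'$ of $I$, we add to $\mathcal I$ the \emph{child} $[c,c'-1]$, with order $\lceil e_I/2\rceil$ and parameter $\psi_I^2$. By induction, $|\mathcal I|=\Lambda_e<T$ and $K\psi_I^{e_I}\le1/4$ for every $I\in\mathcal I$.

Each interval $I=[a,b]$ has its own particle, which starts at $b$. We omit the index $I$ when a single interval is considered. Put $\phi:=\psi/(2T)$. A \emph{move} is defined as follows.
\begin{itemize}
\item From $t\in I$, the particle \emph{passes} to $t-1$ with probability $\phi$ if $t$ is a barrier of $I$, and with probability $1/2$ otherwise. If it does not pass, it \emph{rebounds} to a uniformly distributed position in $[t,b]$.
\item From $t\in[1,a-1]$, it passes to $t-1$. Position $0$ is absorbing.
\end{itemize}
The first $K+T$ moves are sampled in advance, on a finite probability space $\Omega_I$. Let $\pi^k$ be the position at time $k$. The particle executes its next move at step $k$ if $\pi^k=i_k$, and otherwise stays where it is.

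The vectors shown to the protocol will be whole random variables, regarded as elements of an $L^2$ space. No outcome is ever drawn. In particular, \emph{the sequence $(i_k)$ is not random}.

\begin{lemma}\label{lem:escape}
For every $I=[a,b]\in\mathcal I$ and every $k\le K$, we have $\Prob(\pi^k<a)\le1/4$.
\end{lemma}

\begin{proof}
Start a new trial at time $0$ and after each rebound to $b$. The first $K$ moves belong to at most $K$ trials. A move from a position of $I$ ends the trial with probability at least $1/(2T)$. Once a trial has reached a barrier, its expected number of moves from that barrier is thus at most $2T$. It therefore passes the barrier with conditional probability at most $2T\phi=\psi$. To leave $I$, a trial must pass the $e_I$ barriers one after the other. By the strong Markov property, this has probability at most $\psi^{e_I}$. The claim follows from $K\psi^{e_I}\le1/4$.
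\end{proof}

Let $z_t^k$ be the number of rebounds, before time $k$, from a position $\le t$ to a position $\ge t$. Note that $z_t^k=0$ if $t\notin I$. Define
\[
u_t^k:=\one[\pi^k<t],\qquad \zeta_t^k:=(u_t^k,z_t^k),\qquad \sigma_t^k:=z_t^k+u_t^k,\qquad \rho_t^k:=z_t^k+\one[\pi^k\le t].
\]
Inspection of the possible moves shows that $\sigma_t$ increases by one at each move that \emph{starts} at $t$, and that $\rho_t$ increases by one at each move that \emph{ends} at $t$. They do not change otherwise.

Given $t$ and $k$, let $\hat k$ be the last step before time $k$ with $i_{\hat k}=t$. If there is none, put $\hat k=-1$, with the conventions $\pi^{-1}=T$ and $z_t^{-1}=0$. No move starts at $t$ between times $\hat k+1$ and $k$, so
\begin{equation}\label{eq:count}
\rho_t^{\hat k}=\sigma_t^{\hat k+1}=\sigma_t^k,\qquad t\in I.
\end{equation}

\subsection{Cut values and stage costs}

We use the constants
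\[
\gamma_t:=(t+1)T,\qquad \beta_t:=t(T+1),\qquad \eta:=(4T)^{-T-1}\psi,\qquad \eta_t:=(2T)^{T-t}\eta,
\]
of which the last two depend on $I$. For $t\in[1,T-1]$, we have $\eta\le\eta_t\le(2T)^T\eta\le1/T$ and
\begin{equation}\label{eq:const}
\gamma_t-\gamma_{t-1}=T,\qquad \beta_t-\beta_{t-1}=T+1,\qquad \gamma_{t-1}+1\le\beta_t\le\gamma_t-1.
\end{equation}
For $t\in I$ and $-1\le k\le K$, define a random function of $(u,z)\in\{0,1\}\times\{0,\ldots,K\}$ by the first line that applies:
\begin{equation}\label{eq:G}
G_t^k(u,z):=\begin{cases}
\gamma_t&\text{if }\pi^k\le t\text{ and }z=z_t^k,\\
\beta_t&\text{if }u=1\text{ or }z<\rho_t^k,\\
0&\text{if }z=\rho_t^k,\\
-\eta_t&\text{if }z>\rho_t^k.
\end{cases}
\end{equation}
For $0\le t<a$, let $G_t^k$ be the constant function $\gamma_{a-1}\one[\pi^k\le t]$. For $t>b$, let $G_t^k:=0$. These functions will be the contributions of $I$ to the cuts. Its contributions to the stage costs will be
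\[
\varphi_t^k:=-Tu_t^k\quad(t\in I),\qquad \varphi_{b+1}^k:=\gamma_b,\qquad \varphi_t^k:=0\quad\text{otherwise}.
\]
We first check that the most recent cut is the largest one at the current state.

\begin{lemma}\label{lem:active}
Let $t\in[1,T-1]$, $0\le k\le K$, and $-1\le l\le\hat k$. Then $G_t^l(\zeta_t^k)\le G_t^{\hat k}(\zeta_t^k)$. Moreover, $G_t^{\hat k}(\zeta_t^k)$ equals $\gamma_tu_t^k$ if $t\in I$, and $\gamma_{a-1}u_t^k$ if $t<a$.
\end{lemma}

\begin{proof}
The case $t>b$ is trivial. If $t<a$, then $\one[\pi^l\le t]$ is nondecreasing in $l$, and $\pi^{\hat k}\le t$ is equivalent to $\pi^k<t$.

Let $t\in I$. If $u_t^k=0$, then \eqref{eq:count} gives $z_t^k=\rho_t^{\hat k}\ge\rho_t^l$. Hence $G_t^l(\zeta_t^k)\le0=G_t^{\hat k}(\zeta_t^k)$. If $u_t^k=1$, the particle is at positions $<t$ at all times from $\hat k+1$ to $k$. Hence $\pi^{\hat k}\le t$ and $z_t^{\hat k}=z_t^k$, so $G_t^{\hat k}(\zeta_t^k)$ takes the largest possible value $\gamma_t$.
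\end{proof}

For $t\in[1,T]$ and $0\le j,k\le K$, the interpolation conditions involve the slack
\[
B_t^{j,k}:=\varphi_t^j+G_t^{\hat k}(\zeta_t^j)-G_{t-1}^k(\zeta_{t-1}^j).
\]
We bound it in terms of the events
\[
\mathcal C:=\{\zeta_t^j\ne\zeta_t^k\},\qquad \mathcal A:=\{\rho_{t-1}^j\ne\rho_{t-1}^k\}.
\]
The second event means that some move between the two times ends at $t-1$.

\begin{lemma}\label{lem:slack}
The following statements hold at every point of $\Omega_I$.
\begin{enumerate}
\item $B_t^{k,k}=0$ for all $t$.
\item If $t\notin I$, then $B_t^{j,k}\ge0$. Moreover, $B_{b+1}^{j,k}\ge\one[z_b^j\ne z_b^k]$.
\item If $t\in I$ and $j<k$, then $B_t^{j,k}\ge\one_{\mathcal C}$.
\item If $t\in I$ and $j>k$, then $B_t^{j,k}\ge\big(u_t^j+\eta_{t-1}(1-u_t^j)\big)\one_{\mathcal A}-\eta_t\one_{\mathcal C}$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $t<a$, the slack is zero by Lemma \ref{lem:active}. It is also zero if $t>b+1$. Since $\pi^k\le b$, the number $B_{b+1}^{j,k}=\gamma_b-G_b^k(\zeta_b^j)$ is zero when $z_b^j=z_b^k$, and at least $\gamma_b-\beta_b\ge1$ otherwise. This proves Item 2, and Item 1 for $t\notin I$. For $t\in I$, we have $B_t^{k,k}=(-T+\gamma_t-\gamma_{t-1})u_t^k=0$.

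For Items 3 and 4, we distinguish two cases.

\emph{Case $u_t^j=1$.} Suppose first that $\pi^k\le t-1$ and $z_{t-1}^j=z_{t-1}^k$. A move from a position $\le t-1$ to a position $\ge t$ would increase $z_{t-1}$. So the particle stays at positions $\le t-1$ between the two times, and neither $\mathcal C$ nor $\mathcal A$ occurs. By Lemma \ref{lem:active}, $B_t^{j,k}=-T+\gamma_t-\gamma_{t-1}=0$, as required.

In all other situations, $G_{t-1}^k(\zeta_{t-1}^j)\le\beta_{t-1}$. Since $G_t^{\hat k}(\zeta_t^j)\ge\beta_t$, \eqref{eq:const} gives $B_t^{j,k}\ge1$, which implies both items.

\emph{Case $u_t^j=0$.} Now $\varphi_t^j=0$, $\zeta_t^j=(0,\sigma_t^j)$, and $\zeta_{t-1}^j=(0,\rho_{t-1}^j)$. By \eqref{eq:count} and \eqref{eq:G}, the value $G_t^{\hat k}(\zeta_t^j)$ is at least $\beta_t$ if $\sigma_t^j<\sigma_t^k$, is zero if $\sigma_t^j=\sigma_t^k$, and is $-\eta_t$ if $\sigma_t^j>\sigma_t^k$.

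Let $j<k$. If $\sigma_t^j<\sigma_t^k$, then $B_t^{j,k}\ge\beta_t-\gamma_{t-1}\ge1$. Otherwise no move starts at $t$ between the two times, so the particle stays at positions $\ge t$. Then neither $\mathcal C$ nor $\mathcal A$ occurs, and $B_t^{j,k}=0$.

Let $j>k$. Since $\sigma_t^j>\sigma_t^k$ implies $\mathcal C$, we have $G_t^{\hat k}(\zeta_t^j)\ge-\eta_t\one_{\mathcal C}$. Also $G_{t-1}^k(\zeta_{t-1}^j)=-\eta_{t-1}\one_{\mathcal A}$. For $t>a$ this follows from \eqref{eq:G}, and for $t=a$ both sides vanish because the particle has not left $I$ by time $j$. Item 4 follows.
\end{proof}

Let $L:=1+\lceil\log_2(K+1)\rceil$, write $\eta_I$ for the constant $\eta$ of $I$, and give $I$ the weight $m_I:=\eta_I/L$. The next lemma is the key step. It shows that the total slack pays for all changes of state.

\begin{lemma}\label{lem:key}
For all $t\in[1,T]$ and $0\le j,k\le K$,
\begin{equation}\label{eq:key}
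\sum_{I\in\mathcal I}m_I\,\E\big[B_{t,I}^{j,k}\big]\ \ge\ \sum_{I\ni t}m_I\eta_I\,\Prob(\mathcal C_I).
\end{equation}
\end{lemma}

\begin{proof}
For $j\le k$, this follows from Items 1--3 of Lemma \ref{lem:slack}. Let $j>k$ and fix $I\ni t$. We first show that
\begin{equation}\label{eq:AC}
\Prob(\mathcal A)\ge q\,\Prob(\mathcal C),\qquad\text{where } q:=\phi\text{ if $t$ is a barrier of $I$, and } q:=1/T\text{ otherwise}.
\end{equation}
Call a move \emph{relevant} if it changes $\zeta_t$ or ends at $t-1$. Every move from $t$ is relevant, and it ends at $t-1$ with probability at least $q$. From a position in $[a,t-1]$, the relevant moves are the rebounds to $[t-1,b]$. These are equally likely, there are at most $T$ of them, and one ends at $t-1$. No other move is relevant. Conditioning on the step and the starting position of the first relevant move among steps $k,\ldots,j-1$ gives \eqref{eq:AC}.

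If $t>a$ is a barrier of $I$, let $I'$ be the child of $I$ whose right endpoint is $t-1$. There are three cases.

\emph{Case 1: $t$ is not a barrier of $I$.} By Item 4 of Lemma \ref{lem:slack} and \eqref{eq:AC},
\[
\E[B_t^{j,k}]\ge(\eta_{t-1}/T-\eta_t)\,\Prob(\mathcal C)=\eta_t\Prob(\mathcal C)\ge\eta\,\Prob(\mathcal C).
\]

\emph{Case 2: $t$ is a barrier, and either $t=a$ or some stage $i^*\in I'$ does not appear among $i_k,\ldots,i_{j-1}$.} If $t=a$, then $\mathcal A$ implies $u_t^j=1$. If $t>a$, no stage in $[i^*+1,t-1]$ is a barrier of $I$. After the first move ending at $t-1$ among these steps, the next $t-1-i^*$ sampled moves are therefore all passes with probability at least $2^{-T}$. When this happens, the particle remains in $[i^*,t-1]$ until time $j$, because it cannot move from $i^*$. In both situations, $\Prob(\mathcal A,\,u_t^j=1)\ge2^{-T}\Prob(\mathcal A)$. Since $2^{-T}\phi=2(2T)^T\eta$, we obtain
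\[
\E[B_t^{j,k}]\ge(2^{-T}\phi-\eta_t)\,\Prob(\mathcal C)\ge\eta\,\Prob(\mathcal C).
\]

\emph{Case 3: $t>a$ is a barrier and every stage of $I'$ appears among $i_k,\ldots,i_{j-1}$.} By Lemma \ref{lem:escape}, the particle of $I'$ is in $I'$ at time $k$ with probability at least $3/4$. It then makes at least one move before time $j$. With probability at least $1/(2T)$, its first move is a rebound to $t-1$, which increases its counter $z_{t-1}$. By Item 2 of Lemma \ref{lem:slack}, $\E[B_{t,I'}^{j,k}]\ge3/(8T)$. Moreover, $m_{I'}=\psi_Im_I=(4T)^{T+1}\eta_Im_I$. Since $B_{t,I}^{j,k}\ge-(2T)^T\eta_I$, it follows that
\[
m_I\E[B_{t,I}^{j,k}]+m_{I'}\E[B_{t,I'}^{j,k}]\ge\Big(\tfrac32(4T)^T-(2T)^T\Big)m_I\eta_I\ge m_I\eta_I.
\]

The interval $I'$ used in Case 3 does not contain $t$, and it is used only by its parent. All other intervals not containing $t$ have nonnegative slack. Summing over $I\ni t$ proves \eqref{eq:key}.
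\end{proof}

\subsection{The hard instance}

We now realize the functions $G_t^k$ as inner products, using the standard dyadic decomposition. Let $\mathcal D$ be the set of dyadic subintervals of $\{0,\ldots,2^{L-1}-1\}$. Let $\chi(u,z)\in\R^{\{0,1\}\times\mathcal D}$ be the indicator vector of the pairs $(u,D)$ with $z\in D$. Then $\|\chi(u,z)\|^2=L$, and two such vectors are at squared distance at most $2L$.

For each $u$, the function $G_t^k(u,\cdot)$ is constant on each of at most four intervals and is bounded by $T^2$ in absolute value. Each of these intervals is a disjoint union of at most $2L$ dyadic intervals. So, for $t\in I$, there is a random vector $s_{t,I}^k$ with
\begin{equation}\label{eq:s}
\langle s_{t,I}^k,\chi(u,z)\rangle=G_{t,I}^k(u,z)\ \text{ for all }(u,z),\qquad \|s_{t,I}^k\|^2\le16LT^4.
\end{equation}

The state space of stage $t$ is the finite-dimensional Euclidean space $\bigoplus_{I\ni t}L^2(\Omega_I;\R^{\{0,1\}\times\mathcal D})$, which is $\{0\}$ if no interval contains $t$. Writing $I=[a_I,b_I]$, our answers at time $k$ are
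\begin{align*}
x_t^k&:=\big(m_I\,\chi(\zeta_{t,I}^k)\big)_{I\ni t},\qquad\qquad f_t^k:=\sum_{I\in\mathcal I}m_I\,\E[\varphi_{t,I}^k],\\
\ell_t^k(x)&:=\sum_{I\ni t}\E\langle s_{t,I}^k,x_I\rangle+\sum_{I:\,t<a_I}m_I\gamma_{a_I-1}\Prob(\pi_I^k\le t).
\end{align*}
They depend only on $i_0,\ldots,i_{k-1}$, so they and the protocol determine the sequence $(i_k)$ inductively. The initial models are $\ell_t^{-1}$. Note that $\ell_T^k\equiv0$, that $\ell_0^k$ is a constant, and that
\begin{equation}\label{eq:lG}
\ell_t^k(x_t^j)=\sum_{I\in\mathcal I}m_I\,\E\big[G_{t,I}^k(\zeta_{t,I}^j)\big].
\end{equation}

\begin{theorem}[Lower bound for all protocols]\label{thm:low}
Let $T\ge2$, $K\ge1$, $M,\mu>0$, and $L=1+\lceil\log_2(K+1)\rceil$. For every deterministic sequencing protocol, there are a deterministic problem satisfying {\rm(A1)--(A3)}, initial models satisfying \eqref{eq:inv}, and a choice of the subgradients returned by the solver, such that, as long as at most $K$ cuts have been added,
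\begin{equation}\label{eq:final}
\Q_0^*-\V_0\ \ge\ \frac{M^2}{\mu}\cdot\frac{K^{-1/\El}}{(4T)^{T+6}\,L^2}.
\end{equation}
\end{theorem}

\begin{proof}
Take $e=\El$. Rescaling costs and states gives $M$ and $\mu$ any prescribed values, and multiplies both sides of \eqref{eq:final} by the same factor. We may therefore assume that $\mu=1$ and $M^2=16LT^5$. By \eqref{eq:s} and $|\mathcal I|<T$, every $\ell_t^k$ is $M$-Lipschitz continuous.

\emph{The problem.} We have $\frac12\|x_t^j-x_t^k\|^2\le\sum_{I\ni t}Lm_I^2\,\Prob(\mathcal C_I)$ and $Lm_I=\eta_I$. Hence Lemma \ref{lem:key} and \eqref{eq:lG} give
\begin{equation}\label{eq:interp}
f_t^j\ \ge\ \ell_{t-1}^k(x_{t-1}^j)-\ell_t^{\hat k}(x_t^j)+\tfrac12\|x_t^j-x_t^k\|^2.
\end{equation}
Equality holds for $j=k$, by Item 1 of Lemma \ref{lem:slack}. Put
\[
c_t:=\sum_{I:\,b_I=t-1}m_I\gamma_{t-1}-\sum_{I\ni t}m_I(T+\eta_I/2).
\]
Since $\|x_t^j\|^2=\sum_{I\ni t}m_I\eta_I$, we also have $f_t^j\ge c_t+\frac12\|x_t^j\|^2$. Define $X_t:=\operatorname{conv}\{x_t^0,\ldots,x_t^K\}$ and
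\[
F_t(y,x):=\max\Big\{c_t+\tfrac12\|y\|^2,\ \max_{0\le k\le K}\big[\ell_{t-1}^k(x)-\ell_t^{\hat k}(y)+\tfrac12\|y-x_t^k\|^2\big]\Big\}.
\]
The function $F_t(y,x)-\frac12\|y\|^2$ is a maximum of affine functions that are $M$-Lipschitz continuous in $x$. So $F_t\in\mathcal G(M,1)$. By \eqref{eq:interp}, $F_t(x_t^k,x_{t-1}^k)=f_t^k$ for all $k$.

\emph{The answers are exact.} Let $\Gamma_t^k$ be the maximum of $\ell_t^{-1}$ and of the functions $\ell_t^l$ with $l<k$ and $i_l=t$. Then $\Gamma_t^k\ge\ell_t^{\hat k}$, with equality at $x_t^k$ by Lemma \ref{lem:active} and \eqref{eq:lG}. Therefore
\[
F_t(y,x)+\Gamma_t^k(y)\ \ge\ \ell_{t-1}^k(x)+\tfrac12\|y-x_t^k\|^2\qquad\text{for all }(y,x),
\]
with equality at $(x_t^k,x_{t-1}^k)$. Thus, at time $k$, the unique solution of the stage-$t$ subproblem at $x_{t-1}^k$ is $x_t^k$. Moreover, $\ell_{t-1}^k$ is an affine minorant of $\V_{t-1}$ that is exact at $x_{t-1}^k$, so it is a linearization. By induction on $k$, our answers form a run of the protocol on this problem.

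The initial models satisfy \eqref{eq:inv}. Indeed, $G_t^{-1}=G_t^0$ for $t\ne b$, and \eqref{eq:G} gives $G_b^{-1}\le G_b^0$. So $\ell_t^{-1}\le\ell_t^0$ at the points $x_t^j$, and hence on $X_t$, while $\ell_t^0\le\V_t$ at time $0$.

\emph{The gap.} Since $F_t\ge c_t$, $\gamma_b-(b-a+1)T=aT$, and $T\eta_I\le1$,
\[
\Q_0^*\ge\sum_{t=1}^Tc_t\ge\sum_{I\in\mathcal I}m_I\big(a_IT-\tfrac12\big).
\]
At any time $k\le K$, Lemma \ref{lem:escape} gives
\[
\V_0=\ell_0^k=\sum_{I\in\mathcal I}m_I\,a_IT\;\Prob(\pi_I^k=0)\le\frac14\sum_{I\in\mathcal I}m_I\,a_IT.
\]
As $\frac34a_IT-\frac12\ge1$ for every $I$, we conclude that
\[
\Q_0^*-\V_0\ge m_{I_0}=\frac{(4K)^{-1/e}}{(4T)^{T+1}L}\ge\frac{M^2K^{-1/e}}{64\,T^5(4T)^{T+1}L^2},
\]
which implies \eqref{eq:final}.
\end{proof}

\begin{remark}\label{rem:exp}
If $K$ cuts suffice for accuracy $\bar\varepsilon\le M^2/\mu$ on every instance, then \eqref{eq:final} gives $K^{1/\El}L^2\ge\kappa/(4T)^{T+6}$, which yields \eqref{eq:low}. Let $e^*(T)$ be the infimum of the numbers $c$ for which some deterministic protocol always reaches $\Q_0^*-\V_0\le\bar\varepsilon$ within $C(T)\,S\kappa^c$ subproblem solves. Theorems \ref{thm:up} and \ref{thm:low}, together with \eqref{eq:growth}, give
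\[
2^{h-1}\le\El\le e^*(T)\le\Eu\le h\,2^h,\qquad\text{so}\qquad e^*(T)=2^{(1+o(1))\sqrt{2\log_2T}}.
\]
They also give the exact values $e^*(2)=1$ and $e^*(3)=2$.
\end{remark}

\section{Conclusion}

We have shown that the exponent $2^{T-1}-1$ in the dimension-free analysis of DDP can be lowered to $2^{(1+o(1))\sqrt{2\log_2T}}$ by reordering the operations, and that no deterministic order improves on this rate of growth.

Our upper and lower bounds on the exponent differ by a factor $O(\sqrt{\log T})$, and we have not determined $e^*(T)$ exactly for $T\ge4$. The lower bound concerns the methods of Definition \ref{def:protocol}. It does not cover randomized orders, cut deletion, or methods that choose their trial points in another way, such as proximal methods. Finally, DCDDP visits the whole scenario tree, and our analysis assumes exact subproblem solutions. Sampled and inexact versions remain to be studied.

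\section{Appendix}

This appendix contains a standard fact on value functions (see also the appendix of \cite{bsddp}) and the estimates of the two exponents.

\begin{lemma}\label{lem:value}
Let $G\in\mathcal G(M,\mu)$, let $\Gamma:\R^m\to\R$ be convex, and let $Y\subset\R^m$ be nonempty, convex, and compact. Then $V(x):=\min_{y\in Y}G(y,x)+\Gamma(y)$ is finite, convex, and $M$-Lipschitz continuous on $\R^n$. In particular, it has subgradients everywhere, all of norm at most $M$.
\end{lemma}

\begin{proof}
The minimum is attained by continuity and compactness. Partial minimization over a convex set preserves convexity, and a finite-valued infimum of $M$-Lipschitz continuous functions is $M$-Lipschitz continuous.
\end{proof}

\begin{lemma}\label{lem:growth}
Let $T\ge2$ and let $h$ be the least positive integer with $2^{h(h+1)/2}\ge T$. Then $h=\sqrt{2\log_2T}+O(1)$, $\Eu\le h2^h$, and $\El\ge2^{h-1}$.
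\end{lemma}

\begin{proof}
The estimate of $h$ follows from its definition. The sequence $(T_e)$ is increasing, so \eqref{eq:Te} gives $T_{2e+i}-T_{2e+i-1}\ge T_e$ for $i\ge1$. Hence $T_{2e+r}\ge(r+1)T_e$ for $r\ge0$. Taking $e=(q-1)2^{q-1}$ and $r=2^q$, we obtain by induction $T_{q2^q}\ge2^{q(q+1)/2}$ for all $q\ge0$. Thus $\Eu\le h2^h$.

By \eqref{eq:Le}, $\Lambda_{2^q}\le2^q\Lambda_{2^{q-1}}$ for $q\ge1$, so $\Lambda_{2^q}\le2^{q(q+1)/2}$. The choice of $h$ gives $2^{h(h-1)/2}\le T-1$. Hence $\Lambda_{2^{h-1}}\le T-1$, that is, $\El\ge2^{h-1}$.
\end{proof}

\end{document}
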